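\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathptmx,microtype}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\toP}{\xrightarrow{\mathbb P}}
\newcommand{\deq}{\mathrel{\mathop:}=}
\newcommand{\tr}{^{\mathsf T}}
\DeclareMathOperator{\SBM}{SBM}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ov}{ov}

\title{Bethe Hessian Recovery through the Heat Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

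\begin{document}
\maketitle

\begin{abstract}
Dong and McKenzie proved that, in a stochastic block model with any fixed common expected degree $d>1$, the negative outliers of the Bethe Hessian have deterministic limits, and their eigenvectors give weak recovery above the Kesten--Stigum threshold. We give a short proof of their theorem in full generality, without constructing approximate eigenvectors.

The proof studies the limiting spectral measure of a planted vector. Its Laplace transform is a sum of nonnegative heat kernel entries on the Poisson tree, and one energy estimate shows that this transform is unbounded above the threshold. The known upper bound on the number of outliers then forces the negative part of the measure to be a single atom. The position of this atom is the outlier, and its mass is the squared overlap.
\end{abstract}

\section{Introduction}

In the stochastic block model \cite{HLL}, every vertex carries a hidden label, and the probability of an edge depends on the labels of its endpoints. When the expected degree $d$ is fixed, one asks for \emph{weak recovery}: a labeling that beats a random guess by a constant margin. For two symmetric communities this is possible exactly above the \emph{Kesten--Stigum threshold} \cite{MNS15,Mas,MNS18}, as predicted in \cite{DKMZ}. The eigenvectors of the non-backtracking matrix reach this threshold \cite{KMM,BLM}.

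Saade, Krzakala and Zdeborov\'a \cite{SKZ} proposed a symmetric substitute for that matrix. If $A$ and $D$ are the adjacency and degree matrices of $G$, their \emph{Bethe Hessian} is
\[
H(z,G)\deq (z^2-1)I+D-zA,
\]
and the communities are to be read from the negative eigenspaces at $z=\pm\sqrt d$.

Mohanty, Raghavendra and Wu \cite{MRW} studied the negative eigenvalues at a different value of $z$, for the purpose of robust recovery. At $z=\pm\sqrt d$, Stephan and Zhu \cite{SZ25} counted the negative outliers for $d\ge2$ and proved weak recovery for large $d$. Dong and McKenzie extended the count to all $d>1$ in \cite{DMcount}, and settled the eigenvector question in \cite{DM}. Independently, Hopkins, Hua, Mohanty, Rajaraman and Steurer \cite{HHMRS} obtained a related result for two symmetric communities, by finding an approximate eigenvector of a corrected Bethe Hessian. The subject of this paper is the result of \cite{DM}, stated in full as Theorems~\ref{thm:main} and~\ref{thm:recovery}.

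\begin{thm}[Informal; Dong and McKenzie]
Fix $d>1$. Each planted eigenvalue $\mu$ with $|\mu|>\sqrt d$ produces a Bethe Hessian outlier near $-\delta(|\mu|)$, where $\delta$ is positive and strictly increasing. The outlier eigenspace is correlated with the planted one, and above the Kesten--Stigum threshold it can be rounded to achieve weak recovery.
\end{thm}

The difficulty at fixed degree is that the eigenvectors depend on the irregular local geometry of the graph. The proof in \cite{DM} builds them. It solves a Green's function recursion on the limiting tree, proves a spectral gap for an infinite-dimensional transfer operator by Krein--Rutman theory, and tunes a shift by perturbing the spectrum of that operator. It then constructs limiting messages and vertex fields, and carries them to the finite graph through two truncations.

Our starting point is that the theorem only concerns the spectral measures of $H=H(\sqrt d,G)$ at the planted vectors. If $X$ is a planted vector with eigenvalue $\mu$, the moments $n^{-1}\langle X,H^kX\rangle$ are local averages. The spectral measure therefore has a limit $\nu_\mu$, and on the Poisson tree $(T,o)$,
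\begin{equation}\label{eq:intro}
\int \re^{-s\lambda}\dd\nu_\mu(\lambda)=\EE\sum_{x\in T}\re^{-sH}(o,x)\,(\mu/d)^{|x|},
\end{equation}
where $|x|$ is the depth of $x$.

The second point is that, for $\mu>0$, every term on the right is nonnegative. Keeping a single generation of the tree, we show that the sum is unbounded in $s$ when $\mu>\sqrt d$. So $\nu_\mu$ has mass on the negative axis. Since there are at most as many outliers as informative directions, this mass sits at one point, which gives the outlier and the overlap together. Strict monotonicity of $\delta$ is H\"older's inequality applied to \eqref{eq:intro}.

The one deep input is the bound on the number of large eigenvalues of the non-backtracking matrix \cite{BLM,SZ24}. The proof in \cite{DM} uses the same input, through \cite[Corollary~3.4]{DMcount}. We use no prior result on eigenvectors and no lemma from \cite{DM} or \cite{DMcount}. The construction in \cite{DM} also gives information beyond the statements of its main theorems, namely a recursive description of $\delta$ and of the eigenvector entries. We do not reprove that description.

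\textbf{Attribution:}
Reading outliers and overlaps from the atoms of a spectral measure is an established method for spiked random matrices; see Noiry \cite{Noi}. Our energy estimate is a Dirichlet principle argument of the kind used for biased random walks on trees \cite{Lyo,LP}, and its weights are finite-depth versions of those in the harmonic coordinates of \cite{PZ}. Matching a lower bound on ranks against the outlier count is also the last step of the spectral argument in \cite{DM}. The rounding in Section~\ref{sec:recovery} is that of \cite{DM}, with small changes.

\section{Main Results}

\subsection{The Stochastic Block Model}

Fix $r\ge2$, a probability vector $\pi\in\RR^r$ with positive entries, and a symmetric matrix $P\in\RR^{r\times r}$ with nonnegative entries. Let $\sigma:[n]\to[r]$ take each value $a$ exactly $\pi_an$ times. In $G_n\sim\SBM_n(P,\pi)$, the pairs $uv$ are edges independently, with probabilities $P_{\sigma(u)\sigma(v)}/n$. Our standing assumption is
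\begin{equation}\label{eq:degree}
\sum_{b=1}^rP_{ab}\pi_b=d>1\qquad\text{for every }a\in[r].
\end{equation}
We write
\[
t\deq\sqrt d,\qquad H_n^\pm\deq H(\pm t,G_n),
\]
and list the eigenvalues of a symmetric matrix as $\lambda_1\le\lambda_2\le\cdots$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\subsection{Informative eigenvalues}

Let $Q\deq P\diag(\pi)$. The matrix $Q/d$ is stochastic and reversible with respect to $\pi$. Hence $Q$ has eigenvalues $\mu_1,\dots,\mu_r\in[-d,d]$ and real eigenfunctions $\varphi_1,\dots,\varphi_r$ orthonormal in $L^2(\pi)$, with $\mu_1=d$ and $\varphi_1=\one$. The \emph{planted vectors} are $X_i\deq\varphi_i\circ\sigma$, so the vectors $X_i/\sqrt n$ are orthonormal.

\begin{dfn}
The \emph{informative} eigenvalues of $Q$ are those outside $[-t,t]$. With multiplicity, we denote them by
\[
\mu_1^+\ge\dots\ge\mu_{r_+}^+>t,\qquad \mu_1^-\le\dots\le\mu_{r_-}^-<-t.
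\]
For an informative $\mu$ of sign $\pm$, the \emph{outlier space} $E_{\mu,n}$ is spanned by the eigenvectors belonging to those $\lambda_i(H_n^\pm)$ for which $\mu_i^\pm=\mu$.
\end{dfn}

\subsection{The theorems}

The next two statements contain \cite[Theorems~2.2 and~2.3]{DM}.

\begin{thm}[Outlier eigenvalues and eigenspaces]\label{thm:main}
For each $d>1$ there are a strictly increasing function $\delta:(t,d]\to(0,\infty)$ and a function $q:(t,d]\to(0,1]$ such that, in every model satisfying \eqref{eq:degree},
\begin{equation}\label{eq:location}
\lambda_i(H_n^\pm)\toP-\delta(|\mu_i^\pm|),\qquad i\in[r_\pm].
\end{equation}
Moreover, if $\mu=\mu_i$ is informative, then
\begin{equation}\label{eq:gram}
\frac1n\langle X_i,\Proj_{E_{\mu,n}}X_j\rangle\toP\one_{\{i=j\}}\,q(|\mu|)^2,\qquad j\in[r].
\end{equation}
Consequently, for any fixed $0<c_\mu<q(|\mu|)$, with high probability
\[
\|\Proj_{E_{\mu,n}}x\|_2\ge c_\mu\|x\|_2\qquad\text{for all }x\in\operatorname{span}\{X_j:\mu_j=\mu\}.
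\]
When $\mu_i$ is simple, its unit outlier eigenvector $v_{i,n}$ satisfies $|\langle v_{i,n},X_i\rangle|/\sqrt n\toP q(|\mu_i|)$.
\end{thm}

As in \cite{DM}, an estimate $\widehat\sigma:[n]\to[r]$ is judged by its centered overlap
\begin{equation}\label{eq:overlap}
\ov(\sigma,\widehat\sigma)\deq\max_{\tau\in S_r}\frac1n\sum_{u=1}^n\Bigl[\one_{\{\sigma(u)=\tau(\widehat\sigma(u))\}}-\pi_{\tau(\widehat\sigma(u))}\Bigr].
\end{equation}
Weak recovery means that this exceeds a positive constant with high probability.

\begin{thm}[Weak recovery]\label{thm:recovery}
Fix a model satisfying \eqref{eq:degree} and constants $c_\mu$ as in Theorem~\ref{thm:main}, and let $\pi_{\min}\deq\min_a\pi_a$. A randomized polynomial-time rounding of the outlier eigenvectors, whose constants depend on the model, returns $\widehat\sigma_n$ such that with high probability
\[
\ov(\sigma,\widehat\sigma_n)\ge\frac{\pi_{\min}}{4r^2(r-1)}\sum_{i\ge2,\ |\mu_i|>t}c_{\mu_i}^2 .
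\]
It thus achieves weak recovery as soon as $|\mu_i|>\sqrt d$ for some $i\ge2$.
\end{thm}

Section~\ref{sec:heat} proves two estimates for the right side of \eqref{eq:intro}, using only finite matrices. Section~\ref{sec:finite} proves \eqref{eq:intro} and deduces Theorem~\ref{thm:main}. Section~\ref{sec:recovery} carries out the rounding.

\section{The heat kernel}\label{sec:heat}

\subsection{Finite depth}

Let $T$ be a Galton--Watson tree with root $o$ and $\mathrm{Poi}(d)$ offspring, and let $p(x)$ be the parent of $x\ne o$. Let $H_L$ be the principal submatrix of $H(t,T)$ on $T_L\deq\{x:|x|\le L\}$, so that its diagonal uses the degrees in $T$. We extend vectors on $T_L$ by zero, and we set $h(x)\deq t^{-|x|}$ on $T_L$.

\begin{lemma}\label{lem:basic}
Let $L\ge0$ and $s\ge0$.
\begin{enumerate}
\item The matrix $H_L$ is positive semidefinite. More precisely,
\begin{equation}\label{eq:form}
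\langle g,H_Lg\rangle=(d-1)g(o)^2+\sum_{x\in T\setminus\{o\}}\bigl(g(p(x))-tg(x)\bigr)^2 .
\end{equation}
\item The entries of $\re^{-sH_L}$ are nonnegative and nondecreasing in $L$.
\item $\sum_{x\in T_L}\re^{-sH_L}(o,x)\,h(x)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vertex with $k$ children has diagonal entry $d+k$, or $d-1+k$ if it is the root. Expanding the squares gives (1).

For large $c$, the matrix $cI-H_{L+1}$ has nonnegative entries and contains $cI-H_L$ as a principal submatrix. Expanding $\re^{-sH_L}=\re^{-sc}\re^{s(cI-H_L)}$ as a power series gives (2).

Applied to the function $t^{-|x|}$ on all of $T$, the matrix $H(t,T)$ gives $d-1$ at the root and $t^{-|x|}(d+k-t^2-k)=0$ elsewhere. Restricting to $T_L$ deletes only negative terms, so $H_Lh\ge0$ entrywise. By (2), the derivative $-\re^{-sH_L}H_Lh$ of $\re^{-sH_L}h$ is nonpositive. Since $h(o)=1$, this proves (3).
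\end{proof}

\begin{dfn}
For $0<\mu\le d$ and $s\ge0$, define
\[
Z_L(\mu,s)\deq\EE\sum_{x\in T_L}\re^{-sH_L}(o,x)\,(\mu/d)^{|x|},\qquad
Z(\mu,s)\deq\lim_{L\to\infty}Z_L(\mu,s)\in[0,\infty].
\]
The limit is nondecreasing by Lemma~\ref{lem:basic}(2).
\end{dfn}

\subsection{Growth above the threshold}

The first estimate will separate the outliers of distinct planted eigenvalues.

\begin{prop}\label{prop:holder}
Let $t<\mu<\mu'\le d$, and define $\alpha\in(0,1)$ by $\mu/t=(\mu'/t)^\alpha$. Then $Z(\mu,s)\le Z(\mu',s)^\alpha$ for all $s\ge0$.
\end{prop}

\begin{proof}
We have $Z_L(\mu,s)=\sum_{\ell\le L} a_\ell\,(\mu/t)^\ell$, where $a_\ell\deq\EE\sum_{|x|=\ell}\re^{-sH_L}(o,x)h(x)$. By Lemma~\ref{lem:basic}, $a_\ell\ge0$ and $\sum_\ell a_\ell\le1$. H\"older's inequality gives $Z_L(\mu,s)\le Z_L(\mu',s)^\alpha$, and we let $L\to\infty$.
\end{proof}

The second estimate produces the outliers. Its proof shows that the Green's function at a shift of size $\ell^{-4}$ is still of order $t^{-\ell}$, on average, at depth $\ell$. That generation then contributes $(\mu/t)^\ell$, which outgrows every power of $\ell$.

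\begin{prop}\label{prop:unbounded}
If $t<\mu\le d$, then $\sup_{s\ge0}Z(\mu,s)=\infty$.
\end{prop}

\begin{proof}
Fix an integer $\ell\ge1$, and put $L\deq\ell^2$ and $\varepsilon\deq L^{-2}$. Define $f_*\ge0$ on $T_L$ by
\[
h(x)f_*(x)=(d-1)(H_L+\varepsilon I)^{-1}(o,x)=(d-1)\int_0^\infty \re^{-\varepsilon s}\re^{-sH_L}(o,x)\dd s .
\]
Multiply by $(\mu/d)^{|x|}$, sum over the generation $|x|=\ell$, and take expectations. This gives
\begin{equation}\label{eq:generation}
(\mu/t)^\ell\;\EE\sum_{|x|=\ell}d^{-\ell}f_*(x)\le(d-1)\,\ell^4\sup_{s\ge0}Z(\mu,s).
\end{equation}
It suffices to show that the expectation on the left tends to $1$ as $\ell\to\infty$.

For $f$ supported on $T_L$, write $\nabla f(o)\deq1-f(o)$ and $\nabla f(x)\deq f(p(x))-f(x)$ for $x\ne o$. By \eqref{eq:form},
\begin{align*}
\mathcal E(f)&\deq\langle hf,(H_L+\varepsilon I)hf\rangle-2(d-1)f(o)+(d-1)\\
&=(d-1)\nabla f(o)^2+d\sum_{x\ne o}d^{-|x|}\nabla f(x)^2+\varepsilon\sum_xd^{-|x|}f(x)^2 .
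\end{align*}
The first line shows that $f_*$ minimizes $\mathcal E$. Compare it with $f(x)=(1-|x|/L)_+$. Generation $k$ has expected size $d^k$, so the second line gives $\EE\,\mathcal E(f)\le d/L+\varepsilon L=(d+1)/L$. Therefore
\begin{equation}\label{eq:energy}
\EE\sum_yd^{-|y|}\nabla f_*(y)^2\le\frac{\EE\,\mathcal E(f_*)}{d-1}\le\frac{d+1}{(d-1)\ell^2}.
\end{equation}

For $|y|\le\ell$, let $N_y$ count the vertices of depth $\ell$ in the subtree rooted at $y$. The size $\xi_k$ of generation $k$ satisfies $\EE\xi_{k+1}^2=d^2\,\EE\xi_k^2+d^{k+1}$, and so $d^{-2k}\EE\xi_k^2=\sum_{j=0}^kd^{-j}\le d/(d-1)$. By the branching property,
\begin{equation}\label{eq:flow}
\EE\sum_{|y|\le\ell}d^{|y|-2\ell}N_y^2=\sum_{k=0}^\ell d^{-2k}\,\EE\xi_k^2\le\frac{(\ell+1)d}{d-1}.
\end{equation}
Finally, $1-f_*(x)$ is the sum of $\nabla f_*$ over the path from $o$ to $x$, endpoints included. Cauchy--Schwarz, \eqref{eq:energy} and \eqref{eq:flow} now yield
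\[
\Bigl|1-\EE\sum_{|x|=\ell}d^{-\ell}f_*(x)\Bigr|^2
=\Bigl|\EE\sum_{|y|\le\ell}d^{-\ell}N_y\nabla f_*(y)\Bigr|^2
\le\frac{d(d+1)}{(d-1)^2}\cdot\frac{\ell+1}{\ell^2}\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Finite convergence}\label{sec:finite}

\subsection{Planted spectral measures}

Given $T$, draw the label of the root from $\pi$, and pass labels independently from parent to child with transition matrix $Q/d$. Setting $X_i=\varphi_i\circ\sigma$ on $T$ as well, we get
\begin{equation}\label{eq:covariance}
\EE[X_i(o)X_j(x)\mid T]=\one_{\{i=j\}}(\mu_i/d)^{|x|}.
\end{equation}
This labeled tree is the local limit of $G_n$: if $F(G,u)$ is a bounded function of the labeled ball of some fixed radius around $u$, then
\begin{equation}\label{eq:local}
\frac1n\sum_uF(G_n,u)\toP\EE F(T,o).
\end{equation}
This standard fact follows by exploring the balls around two independent uniform vertices. The binomial offspring counts converge to Poisson counts, and the two balls converge in law to independent copies of the ball in $T$. Hence the mean in \eqref{eq:local} converges and the variance vanishes. By truncation, \eqref{eq:local} also holds for unbounded $F$, provided $\sup_n n^{-1}\EE\sum_uF(G_n,u)^2<\infty$.

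\begin{prop}\label{prop:measure}
There are probability measures $\nu_\mu$ on $\RR$, for $\mu\in[-d,d]$, which depend only on $d$ and $\mu$ and have the following properties. For every bounded continuous $\psi$ and all $i,j\in[r]$,
\begin{equation}\label{eq:measure}
\frac1n\langle X_i,\psi(H_n^\pm)X_j\rangle\toP\one_{\{i=j\}}\int\psi\dd\nu_{\pm\mu_i}.
\end{equation}
For $\mu>0$ and $s\ge0$,
\begin{equation}\label{eq:laplace}
\int \re^{-s\lambda}\dd\nu_\mu(\lambda)=Z(\mu,s).
\end{equation}
\end{prop}

\begin{proof}
\textbf{A moment bound.}
On any graph $G$, the entries of $M\deq H(-t,G)$ are the absolute values of those of $H(\pm t,G)$. Its row sums are $\rho(u)\deq d-1+(1+t)\deg(u)>0$. For finite $G$ we have the classical walk inequality (see \cite{FG} for adjacency matrices)
\begin{equation}\label{eq:walks}
\langle\one,M^k\one\rangle\le\sum_u\rho(u)^k .
\end{equation}
It is an equality for $k\le1$. For $k\ge2$, let $(u_j)$ be the stationary Markov chain with transitions $M(u,v)/\rho(u)$ and marginal $\rho/\Sigma$, where $\Sigma\deq\sum_u\rho(u)$. The left side of \eqref{eq:walks} is $\Sigma\,\EE[\rho(u_1)\cdots\rho(u_{k-1})]$. By H\"older's inequality it is at most $\Sigma\,\EE[\rho(u_1)^{k-1}]$, which is the right side.

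In $G_n$ we have $\EE\,\re^{\deg(u)}\le \re^{d(\re-1)}$, so \eqref{eq:walks} with exponent $2k$ gives $\EE\|M^k\one\|_2^2=O(n)$. Thus \eqref{eq:local} applies to $\rho(u)^k$, and to any local function dominated by a multiple of $(M^k\one)(u)$. Passing to the limit in \eqref{eq:walks} gives $\EE(M^k\one)(o)\le\EE\rho(o)^k$ on $T$. Since $\deg(o)$ is Poisson,
\begin{equation}\label{eq:dominate}
\sum_{k\ge0}\frac{s^k}{k!}\,\EE\sum_{x\in T}M^k(o,x)\le\EE\,\re^{s\rho(o)}<\infty\qquad\text{for all }s\ge0.
\end{equation}

\textbf{Proof of \eqref{eq:measure}.}
For $|\mu|\le d$, let $m_k(\mu)\deq\EE\sum_xH(t,T)^k(o,x)(\mu/d)^{|x|}$. As $T$ is bipartite, $H(-t,T)^k(o,x)=(-1)^{|x|}H(t,T)^k(o,x)$. Hence \eqref{eq:local} and \eqref{eq:covariance} give
\[
\frac1n\langle X_i,(H_n^\pm)^kX_j\rangle\toP\one_{\{i=j\}}\,m_k(\pm\mu_i).
\]
For $i=j$, the left side is the $k$th moment of the spectral measure of $H_n^\pm$ at the unit vector $X_i/\sqrt n$. By \eqref{eq:dominate}, $\sum_k|m_k(\mu)|/k!<\infty$. So the method of moments applies along any subsequence on which all moments converge almost surely. It shows that a unique probability measure $\nu_{\pm\mu_i}$ has the moments $m_k(\pm\mu_i)$, and that \eqref{eq:measure} holds for $i=j$. For $i\ne j$, the same argument at $(X_i+X_j)/\sqrt{2n}$ gives the limit $\frac12(\nu_{\pm\mu_i}+\nu_{\pm\mu_j})$, so the cross term tends to zero.

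This defines $\nu_\mu$ for every $\mu\in[-d,d]$, because $\mu$ is an eigenvalue of $Q$ in the model
\begin{equation}\label{eq:two}
\pi=(\tfrac12,\tfrac12),\qquad P=\begin{pmatrix}d+\mu&d-\mu\\d-\mu&d+\mu\end{pmatrix}.
\end{equation}

\textbf{Proof of \eqref{eq:laplace}.}
By \eqref{eq:dominate}, $\cosh(s\lambda)$ is $\nu_\mu$-integrable, so the left side of \eqref{eq:laplace} equals $\sum_k(-s)^km_k(\mu)/k!$. Also $|H_L^k(o,x)|\le M^k(o,x)$, and $H_L^k(o,x)=H(t,T)^k(o,x)$ once $L\ge k$. By \eqref{eq:dominate} and dominated convergence, $Z_L(\mu,s)$ tends to the same series.
\end{proof}

\subsection{The number of outliers}

The non-backtracking matrix $B$ of a graph is indexed by directed edges, with $B_{(u,v),(x,y)}=\one_{\{v=x,\ y\ne u\}}$. We quote the theorem of Bordenave, Lelarge and Massouli\'e \cite[Theorem~4]{BLM} in the form proved by Stephan and Zhu \cite[Theorem~1, for $2$-uniform hypergraphs]{SZ24}, which assumes only \eqref{eq:degree}.

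\begin{thm}[\cite{BLM,SZ24}]\label{thm:nb}
Count the eigenvalues of the non-backtracking matrix of $G_n$ with algebraic multiplicity. With high probability, $r_++r_-$ of them equal $\mu_i+o(1)$, one for each informative $\mu_i$, and all others have modulus at most $\sqrt d+o(1)$.
\end{thm}

The following consequence is known \cite{MRW,SZ25,DMcount}. We include its short proof, whose continuity argument comes from \cite{MRW}.

\begin{cor}\label{cor:count}
For each $\gamma>0$, with high probability $H_n^\pm$ has at most $r_\pm$ eigenvalues below $-\gamma$.
\end{cor}

\begin{proof}
Write $H(z)=H(z,G_n)$, and fix $z>t$ with $(z-t)(t+1/z)\le\gamma$. Then
\[
H(\pm t)-\tfrac tzH(\pm z)=t(t-z)I+\bigl(1-\tfrac tz\bigr)(D-I)\succeq-\gamma I .
\]
So if $H(\pm t)$ has $k$ eigenvalues below $-\gamma$, then $\lambda_j(H(\pm z))<0$ for $j\le k$. The functions $y\mapsto\lambda_j(H(\pm y))$ are locally Lipschitz and positive for large $y$, so each of the first $k$ vanishes somewhere in $(z,\infty)$. If $m$ of them vanish at $y_0$, then $\det H(\pm y)=O(|y-y_0|^m)$. This polynomial therefore has at least $k$ zeros in $(z,\infty)$, with multiplicity. By the Ihara--Bass formula \cite{Bass},
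\[
\det(yI-B)=(y^2-1)^{|E(G_n)|-n}\det H(y),
\]
the matrix $\pm B$ has at least $k$ eigenvalues in $(z,\infty)$. Theorem~\ref{thm:nb} gives $k\le r_\pm$ with high probability.
\end{proof}

\subsection{Outlier eigenspaces}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\mu\in(t,d]$, let $\Lambda_\mu\deq\supp\nu_\mu\cap(-\infty,0)$. This set is nonempty. Otherwise \eqref{eq:laplace} would give $Z(\mu,s)\le1$ for all $s\ge0$, contradicting Proposition~\ref{prop:unbounded}.

\textbf{A single atom.}
For $\lambda<0$, let $k(\lambda)$ be the number of indices $i$ with $\mu_i>t$ and $\lambda\in\Lambda_{\mu_i}$. We claim that
\begin{equation}\label{eq:rank}
\text{each open interval around $\lambda$ contains at least $k(\lambda)$ eigenvalues of $H_n^+$}
\end{equation}
with high probability. Indeed, take a continuous $\psi\ge0$ with compact support in the interval and $\psi(\lambda)>0$. By \eqref{eq:measure}, the $r\times r$ matrix with entries $n^{-1}\langle X_i,\psi(H_n^+)X_j\rangle$ converges to a diagonal matrix with at least $k(\lambda)$ positive entries. So $\psi(H_n^+)$ has rank at least $k(\lambda)$ with high probability, which proves the claim.

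Apply \eqref{eq:rank} to any finite set of negative points, using disjoint intervals bounded away from zero. Corollary~\ref{cor:count} then gives
\[
\sum_{i:\,\mu_i>t}|\Lambda_{\mu_i}|=\sum_{\lambda<0}k(\lambda)\le r_+ .
\]
The left side has $r_+$ terms, each at least one, so each equals one. Using the model \eqref{eq:two}, we conclude that $\Lambda_\mu$ is a single point for every $\mu\in(t,d]$. An isolated point of the support is an atom, so we may define $\delta(\mu)>0$ and $q(\mu)\in(0,1]$ by
\[
\Lambda_\mu=\{-\delta(\mu)\},\qquad q(\mu)^2=\nu_\mu(\{-\delta(\mu)\}).
\]

\textbf{Monotonicity.}
Let $t<\mu<\mu'\le d$. By \eqref{eq:laplace} and Proposition~\ref{prop:holder},
\[
q(\mu)^2\re^{s\delta(\mu)}\le Z(\mu,s)\le Z(\mu',s)^\alpha\le \re^{\alpha s\delta(\mu')}.
\]
Letting $s\to\infty$ gives $\delta(\mu)\le\alpha\delta(\mu')<\delta(\mu')$.

\textbf{Eigenvalues and overlaps.}
Let $\mu$ range over the distinct eigenvalues of $Q$ above $t$. Take $\gamma>0$ so small that the intervals of radius $2\gamma$ around the points $-\delta(\mu)$ are disjoint and lie below $-\gamma$. Let $I_\mu$ be the open interval of radius $\gamma$ around $-\delta(\mu)$. By \eqref{eq:rank}, with high probability the number of eigenvalues of $H_n^+$ in $I_\mu$ is at least the multiplicity of $\mu$. These multiplicities sum to $r_+$. By Corollary~\ref{cor:count}, with high probability equality holds for each $\mu$, and there is no other eigenvalue below $-\gamma$. Since $\delta$ is increasing and $\gamma$ is arbitrarily small, \eqref{eq:location} follows for $H_n^+$.

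Now take a continuous $\psi$ that equals $1$ on $I_\mu$ and vanishes outside the concentric interval of radius $2\gamma$. With high probability $\psi(H_n^+)=\Proj_{E_{\mu,n}}$, and $\int\psi\dd\nu_\mu=q(\mu)^2$. So \eqref{eq:gram} is an instance of \eqref{eq:measure}.

For negative informative eigenvalues, the same arguments apply with $H_n^-$, $-\mu_i$ and $r_-$ in place of $H_n^+$, $\mu_i$ and $r_+$, since \eqref{eq:measure} and Corollary~\ref{cor:count} cover both signs. The last two assertions of the theorem follow from \eqref{eq:gram} and the orthonormality of the $X_i/\sqrt n$.
\end{proof}

\begin{remark}
The proof gives a random walk formula for the outlier. Let $Y_s$ start at $o$, jump to each child at rate $1$ and to its parent at rate $d$, and be killed at rate $d-1$ while at $o$. If it is also killed on leaving $T_L$, its generator is $-\diag(h)^{-1}H_L\diag(h)$. Hence, averaging over both the tree and the walk,
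\[
\delta(\mu)=\lim_{s\to\infty}\frac1s\log\EE\Bigl[\bigl(\mu/\sqrt d\bigr)^{|Y_s|};\ Y\text{ is alive at time }s\Bigr].
\]
The bias $d$ is the critical one for recurrence on $T$ \cite{Lyo}.
\end{remark}

\section{Weak recovery}\label{sec:recovery}

It remains to turn the outlier spaces into labels. We follow \cite[Section~8]{DM}, using only Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Let $S\deq\sum_{i\ge2,\,|\mu_i|>t}c_{\mu_i}^2$. The expression maximized in \eqref{eq:overlap} has average zero over $\tau$, so $\ov\ge0$ and we may assume $S>0$. Put $\beta\deq\sqrt{\pi_{\min}S}$ and $K\deq(r-1)/\beta$.

\textbf{The embedding.}
Let $W$ be the sum of $E_{d,n}\cap\one^\perp$ and all the outlier spaces $E_{\mu,n}$ with $\mu\ne d$. The first summand is the orthogonal complement of $w\deq\Proj_{E_{d,n}}\one$ inside $E_{d,n}$. By \eqref{eq:gram}, $\|w\|_2^2/n\toP q(d)^2>0$ and $\langle w,X_i\rangle/n\toP0$ for $i\ge2$. Hence, by \eqref{eq:gram} again, with high probability
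\[
m\deq\dim W\le r-1,\qquad\|\Proj_WX_i\|_2^2\ge c_{\mu_i}^2n\quad\text{whenever }i\ge2,\ |\mu_i|>t .
\]
We condition on a graph with these properties. If $m>r-1$, the algorithm may return any labeling.

Let the columns of $U\in\RR^{n\times m}$ be an orthonormal basis of $W$. Let $R\in\RR^{r\times m}$ have orthonormal columns orthogonal to $\one$. Write $y_u\in\RR^r$ for the rows of $\sqrt n\,UR\tr$. Each $y_u$ has coordinate sum zero, and $\sum_u\|y_u\|_2^2\le(r-1)n$. The algorithm sets $\bar y_u\deq Ky_u/\max\{K,\|y_u\|_2\}$ and draws the labels independently, with
\[
\mathbb P(\widehat\sigma_n(u)=b)=\frac1r\Bigl(1+\frac{\bar y_u(b)}K\Bigr),\qquad b\in[r].
\]

\textbf{The overlap.}
With $\mathbf e_a$ the coordinate vectors of $\RR^r$, define
\[
C\deq\frac1n\sum_u(\mathbf e_{\sigma(u)}-\pi)\,y_u\tr,\qquad
\bar C\deq\frac1n\sum_u(\mathbf e_{\sigma(u)}-\pi)\,\bar y_u\tr .
\]
For $i\ge2$ we have $\varphi_i\tr\pi=0$, so $\|\varphi_i\tr C\|_2^2=\|\Proj_WX_i\|_2^2/n$. Since $\sum_i\varphi_i\varphi_i\tr=\diag(\pi)^{-1}\preceq\pi_{\min}^{-1}I$, we get $\|C\|_{\mathrm F}\ge\beta$. Next, $\|y_u-\bar y_u\|_2=(\|y_u\|_2-K)_+\le\|y_u\|_2^2/(4K)$ and $\|\mathbf e_a-\pi\|_2\le2$. Therefore
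\[
\|\bar C\|_{\mathrm F}\ge\beta-\frac{r-1}{2K}=\frac\beta2 .
\]

The rows and columns of $\bar C$ sum to zero. So $r^{-1}(\one\one\tr+\bar C/\|\bar C\|_{\mathrm F})$ is doubly stochastic, and its Frobenius inner product with $\bar C$ is $\|\bar C\|_{\mathrm F}/r$. By Birkhoff's theorem it is an average of permutation matrices, so some $\tau\in S_r$ has $\sum_b\bar C_{\tau(b),b}\ge\beta/(2r)$. For this $\tau$, the expression in \eqref{eq:overlap} has mean
\[
\frac1{rK}\sum_b\bar C_{\tau(b),b}\ge\frac{\beta}{2r^2K}=\frac{\pi_{\min}S}{2r^2(r-1)} .
\]
It is an average of $n$ independent variables in $[-1,1]$. By Chebyshev's inequality, it exceeds half of this lower bound with high probability.
\end{proof}

\end{document}
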